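\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Dictionary-Restricted Greedy Expansions: Summability Bounds and a Sharp Threshold for Absolute Convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy minimization of a smooth elliptic energy over a norming dictionary writes the minimizer as a series of dictionary elements. This paper determines the worst-case summability of that series. Suppose that the derivative of the energy is $p$-H\"older on bounded sets and elliptic of order $s\ge2$, with $s>p+1$. We prove that the $m$-th largest term is $O(m^{-\gamma})$, where $\gamma=\frac1s+\frac{p}{s-1-p}$. This order is attained, by a suitable energy, for every spanning finite union of lines in dimension at least nine, and for the coordinate axes in dimension at least five. Hence these hypotheses guarantee absolute convergence if and only if $(s-1)^2<p(2s-1)$. For the $q$-Laplace energy, absolute convergence holds for all bounded open sets, loads and norming dictionaries exactly when $4/3<q<2+\sqrt2$. Outside this range it can fail for the Schwarz alternating method in one space dimension.
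\end{abstract}

\section{Introduction}

A descent method restricted to a dictionary $\cD$ produces a representation of the solution as well as an approximation to it. The greedy rule
\begin{equation}\label{greedy}
u_0=0,\qquad u_m=u_{m-1}+z_m,\qquad z_m\in\arg\min_{z\in\cD}\cE(u_{m-1}+z),
\end{equation}
never revises a term. When it converges to the minimizer $u^*$, it gives the \emph{greedy expansion} $u^*=\sum_m z_m$. Berasategui, Bern\'a and Falc\'o \cite{BBF} proved convergence, with explicit rates, when $\cE'$ is $p$-H\"older on bounded sets and elliptic of order $s$, and the unit vectors of $\cD$ form a norming set.

The norming condition says that the closed convex hull of these unit vectors contains a ball. Every vector then has an absolutely convergent expansion in $\cD$, and it is natural to ask whether \eqref{greedy} finds one. The sum $\sum_m\|z_m\|$ is the $\ell^1$ norm of the computed coefficients and the length of the trajectory. Its finiteness makes the expansion stable under reordering and under small relative errors in the terms. We show that the answer depends on $(p,s)$, and we locate the threshold exactly.

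\subsection{Literature Review}

The basic estimate $\sum_m\|z_m\|^s<\infty$ comes from the analysis of the Proper Generalized Decomposition by Falc\'o and Nouy \cite{FN}; see also \cite[Lemma 2.7]{BBF}. For norming dictionaries and $s>p+1$, \cite[Theorem 3.8]{BBF} bounds the energy error by $O(m^{-p/(s-1-p)})$. Park \cite[Theorems 3.6 and 4.8]{Park} obtained an exponent $s$ times larger for gradient and additive Schwarz methods. That rate also holds for \eqref{greedy}. We use it below and do not regard it as new.

Temlyakov \cite[Section 3.3]{Tem} showed that, for norming dictionaries in uniformly smooth spaces, a dual greedy algorithm with prescribed short steps gives absolutely convergent expansions. For the squared distance in a Hilbert space, \eqref{greedy} itself converges geometrically under the norming condition; see Borodin and Kopeck\'a \cite{BK}. In optimization, finite length is usually derived from a \L ojasiewicz inequality together with conditions that tie the step length to the gradient and to the decrease of the energy \cite{AMA,ABS}. Exact minimization over a dictionary need not satisfy these conditions.

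On the negative side, Powell \cite{Pow} found six-step cycles of coordinate minimization for nonconvex functions. Bolte and Pauwels \cite{BP} constructed smooth convex functions on which alternating minimization does not converge; these have more than one minimizer, so they are not elliptic. Our main construction also uses a six-step pattern, which is periodic only after rescaling. Attracting cycles of a rescaled iteration have been used for stochastic subgradient methods by Li \cite{Li}. We know of no earlier determination of the summability exponent of \eqref{greedy}.

\subsection{Improvements over Previous Results}

Under the hypotheses above, with $s\ge 2$ and $s>p+1$, put
\begin{equation}\label{exponents}
\nu:=\frac{s-1-p}{p},\qquad \gamma:=\frac1s+\frac1\nu .
\end{equation}

\paragraph{(1) A smaller summability exponent.}
For every norming dictionary, $\sum_m\|z_m\|^t$ is finite for all $t>1/\gamma$ (Theorem~\ref{upper}). In particular, the expansion converges absolutely when $(s-1)^2<p(2s-1)$. This means $s<2+\sqrt2$ if $p=1$, and $p>1/3$ if $s=2$.

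\paragraph{(2) A matching lower bound for finite dictionaries.}
Our main result is Theorem~\ref{lower}. For each such pair $(p,s)$ and \emph{each} finite union of lines spanning $\RR^n$, $n\ge9$, some energy has $\sum_m\|z_m\|^{1/\gamma}=\infty$. Thus no enlargement of a finite dictionary improves the exponent. For dictionaries formed from a basis, such as the neural feature dictionaries of \cite[Section 5.2]{BBF}, $n\ge5$ is enough. We do not claim that these dimensions are minimal.

\paragraph{(3) The exact range for the $q$-Laplacian.}
For this energy, absolute convergence is guaranteed precisely when $4/3<q<2+\sqrt2$ (Theorem~\ref{laplace}). For $q\ge2+\sqrt2$ it fails with two overlapping intervals and a continuous load. For $q\le4/3$ our example uses an open set with infinitely many components. We also give a convex polynomial energy in three variables for which it fails (Proposition~\ref{poly}).

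\section{Summing the Greedy Expansion over Norming Dictionaries}

\paragraph{Setting}
Let $\X\ne\{0\}$ be a real reflexive Banach space, let $\cE:\X\to\RR$ be Fr\'echet differentiable, and let $0<p\le1<s$. We consider the following properties, of which the first two are those of \cite{BBF}.
\begin{itemize}
\item[(A)] On each bounded set, $\|\cE'(u)-\cE'(v)\|_*\le L\|u-v\|^p$ for some $L$.
\item[(B)] There is $\alpha>0$ such that $\ip{\cE'(u)-\cE'(v)}{u-v}\ge\alpha\|u-v\|^s$ for all $u,v\in\X$.
\item[(B$-$)] $\cE$ is coercive, and the inequality in (B) holds on each ball, with $\alpha>0$ depending on the ball.
\end{itemize}
Property (B) implies (B$-$). A \emph{radial dictionary} is a nonempty weakly closed set $\cD\subset\X$ with $\RR\cD=\cD$. We call it \emph{norming} if, for some $C$,
\[
\|\phi\|_*\le C\sup\{|\ip{\phi}{g}|:g\in\cD,\ \|g\|=1\}\qquad\text{for all }\phi\in\X^*.
\]
Under (B$-$), $\cE$ is strictly convex, continuous and coercive. So it has a unique minimizer $u^*$, and the minima in \eqref{greedy} are attained. We write $\lambda_m:=\cE(u_m)-\cE(u^*)$. The letters $c,C$ denote positive constants that may change from line to line, and $B_R$ is the closed ball of radius $R$ about $0$.

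\begin{remark}\label{critical}
Cutting a segment into $k$ equal parts and applying (B$-$) to each gives $\ip{\cE'(u)-\cE'(v)}{u-v}\ge\alpha k^{2-s}\|u-v\|^s$ for every $k$. Hence $s\ge2$, and $s>p+1$ unless $(p,s)=(1,2)$.
\end{remark}

\begin{theorem}\label{upper}
Let $\cE$ satisfy {\rm(A)} and {\rm(B$-$)}, and let $\cD$ be a norming radial dictionary. Every greedy expansion has the following properties.
\begin{enumerate}
\item[(i)] If $s>p+1$, the $m$-th largest of the numbers $\|z_1\|,\|z_2\|,\dots$ is $O(m^{-\gamma})$. In particular, $\sum_m\|z_m\|^t<\infty$ for every $t>1/\gamma$.
\item[(ii)] If $(s-1)^2<p(2s-1)$, then $\sum_m\|z_m\|<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The iterates and $u^*$ lie in a fixed ball. On that ball, integration of (B$-$) gives
\[
\cE(v)\ge\cE(u)+\ip{\cE'(u)}{v-u}+\frac\alpha s\|v-u\|^s .
\]
We have $\cE'(u^*)=0$. Also $\ip{\cE'(u_{m+1})}{z_{m+1}}=0$, because $\RR z_{m+1}\subset\cD$. Therefore
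\begin{equation}\label{basic}
\frac\alpha s\|u_m-u^*\|^s\le\lambda_m,\qquad \frac\alpha s\|z_{m+1}\|^s\le\lambda_m-\lambda_{m+1}.
\end{equation}
By convexity, $\lambda_m\le\|\cE'(u_m)\|_*\|u_m-u^*\|$, and so $\|\cE'(u_m)\|_*\ge c\lambda_m^{1-1/s}$.

Choose a unit vector $g\in\cD$ with $\ip{\cE'(u_m)}{g}\le-c\|\cE'(u_m)\|_*$. By (A), for $0\le h\le1$,
\[
\lambda_{m+1}\le\cE(u_m+hg)-\cE(u^*)\le\lambda_m-ch\|\cE'(u_m)\|_*+Ch^{p+1}.
\]
As in \cite[Proposition 3.1]{BBF}, let $h$ be a small fixed multiple of the bounded quantity $\|\cE'(u_m)\|_*^{1/p}$. This yields
\begin{equation}\label{descent}
\lambda_m-\lambda_{m+1}\ge c\|\cE'(u_m)\|_*^{1+1/p}\ge c\lambda_m^{1+\nu/s}.
\end{equation}

(i) We may assume that every $\lambda_m$ is positive. By \eqref{descent} and the convexity of $\lambda\mapsto\lambda^{-\nu/s}$, we have $\lambda_{m+1}^{-\nu/s}-\lambda_m^{-\nu/s}\ge c$. Together with \eqref{basic}, this gives
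\[
\sum_{k>m}\|z_k\|^s\le C\lambda_m\le Cm^{-s/\nu}.
\]
At least $m$ of the $2m$ largest terms have index greater than $m$. The $2m$-th largest is therefore at most $(Cm^{-1-s/\nu})^{1/s}=C^{1/s}m^{-\gamma}$.

(ii) If $s>p+1$, the condition is equivalent to $\gamma>1$, and (i) applies. If $s=p+1$, then \eqref{descent} holds with $\nu=0$, so $\lambda_m$ and $\|z_m\|$ decay geometrically.
\end{proof}

\section{Slowly Summable Expansions over Finite Dictionaries}

Throughout this section, $0<p\le1$, $s\ge2$, $s>p+1$, and $\cD$ is a finite union of lines through the origin that spans $\RR^n$. Such a set is a norming radial dictionary. The choice of norm on $\RR^n$ affects only constants.

The construction has three parts. We first isolate five lines of $\cD$. On their span we define a piecewise linear model in which four coordinates can keep advancing only if the fifth moves back and forth. We then place shrinking copies of the model along a valley leading to $u^*$, with the fifth coordinate shrinking more slowly than the others.

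\begin{lemma}\label{flat}
Suppose that $n\ge9$, or that $n\ge5$ and $\cD$ consists of exactly $n$ lines. Then there are linearly independent $e_1,\dots,e_5\in\cD$ whose span $V$ contains no line of $\cD$ other than $\RR e_1,\dots,\RR e_5$.
\end{lemma}

\begin{proof}
The second case is immediate. The first is a known consequence \cite{BE} of Hansen's extension \cite{Han} of the Sylvester--Gallai theorem, which states the following. If finitely many lines through the origin span $\RR^n$, $n\ge3$, then some hyperplane $H$ spanned by a subfamily has all but exactly one of its lines in a subspace $H'\subset H$ of dimension $n-2$.

We show by induction on $k$ that, if $n\ge2k-1$, some $k$ independent lines of the family span a subspace containing no further line. The case $k=1$ is trivial. For $k\ge2$, the lines in $H'$ span $H'$, so $H'$ contains such a subspace $V'$ of dimension $k-1$. If $\ell$ is the exceptional line of $H$, then $V'+\ell\subset H$ and $(V'+\ell)\cap H'=V'$. Thus $V'+\ell$ is as required. Now take $k=5$.
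\end{proof}

Fix such vectors and extend them to a basis. Denote the coordinates by $(x_1,x_2,x_3,x_4,w,v)$, with $v\in\RR^{n-5}$, so that $V=\{v=0\}$. We also use the linear coordinates $(x,y,w)$, where
\[
x:=-(x_1+x_2+x_3+x_4),\qquad y:=(x_1-x_2,\,x_2-x_3,\,x_3-x_4,\,v),
\]
and $|\cdot|$ denotes the Euclidean norm in $(x,y,w)$.

Choose a generator $g$ for each line of $\cD$ outside $V$; its $v$-component is nonzero. For $0\le\theta\le1$, let $g^\theta$ be $g$ with its $w$-coordinate multiplied by $\theta$. Let $\cD_\theta$ be the union of $\RR e_1,\dots,\RR e_5$ and the lines $\RR g^\theta$.

Define the affine functions
\begin{gather*}
\ell_0=w-x_2+x_4,\qquad \ell_1=x_1-x_4-1,\qquad \ell_2=x_2-x_1,\qquad \ell_3=x_3-x_2,\\
\ell_4=x_4-x_3,\qquad \ell_5=x_3-x_4-w,\qquad \ell_6=x_1-x_2+w-1,
\end{gather*}
and the model energy
\[
\Psi:=x+\tfrac12|\ell_0|+3\sum_{i=1}^6\max\{\ell_i,0\}+K|v|.
\]
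Fix $K$ so large that, from any point of $V$, $\Psi$ grows at least linearly in all the directions $\pm g^\theta$. This is possible because the other terms are Lipschitz and $|g^\theta|\le|g|$. Note that $\Psi=x+\Phi_*(y,w)$, where $\Phi_*$ is convex and Lipschitz.

The following table defines points $P_0,\dots,P_6\in V$ and lists the values of the $\ell_i$ at them.
\[
\begin{array}{c|c|rrrrrrr}
 &(x_1,x_2,x_3,x_4,w)&\ell_0&\ell_1&\ell_2&\ell_3&\ell_4&\ell_5&\ell_6\\ \hline
P_0&(0,0,0,0,0)&0&-1&0&0&0&0&-1\\
P_1&(1,0,0,0,0)&0&0&-1&0&0&0&0\\
P_2&(1,1,0,0,0)&-1&0&0&-1&0&0&-1\\
P_3&(1,1,0,0,1)&0&0&0&-1&0&-1&0\\
P_4&(1,1,1,0,1)&0&0&0&0&-1&0&0\\
P_5&(1,1,1,1,1)&1&-1&0&0&0&-1&0\\
P_6&(1,1,1,1,0)&0&-1&0&0&0&0&-1
\end{array}
\]
The next lemma shows that greedy descent follows this path, and that it does so stably.

\begin{lemma}\label{cycle}
There are $\rho,R,\varepsilon>0$ with the following property. Let $\widetilde\Psi:\RR^n\to\RR$ be convex, with $|\widetilde\Psi-\Psi|\le\varepsilon$ on $B_R$. Let $0\le\theta\le1$ and $Q_0\in V\cap B_\rho$, and let $Q_1,\dots,Q_6$ be obtained from $Q_0$ by greedy steps for $\widetilde\Psi$ over $\cD_\theta$. Then the steps are parallel to $e_1,e_2,e_5,e_3,e_4,e_5$, in this order, and
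\[
|Q_j-P_j|<\tfrac14\quad(0\le j\le6),\qquad |(y,w)(Q_6)|<\tfrac\rho2 .
\]
\end{lemma}

\begin{proof}
\emph{The exact path.}
By the choice of $K$, a greedy step for $\Psi$ from a point of $V$ is parallel to one of $e_1,\dots,e_5$. We examine the one-sided slopes of $\Psi$ at $P_0,\dots,P_5$, where all the terms $\max\{\ell_i,0\}$, $i\ge1$, vanish.

The directions $-e_1,\dots,-e_4$ have slope at least $1/2$. Among $\ell_1,\dots,\ell_6$, the direction $e_1$ increases $\ell_1$ and $\ell_6$, $e_2$ increases $\ell_2$, $e_3$ increases $\ell_3$ and $\ell_5$, and $e_4$ increases $\ell_4$. Each of these four directions has positive slope unless all the functions it increases are negative. By the table, this happens only for $e_1$ at $P_0$, $e_2$ at $P_1$, $e_3$ at $P_3$, and $e_4$ at $P_4$. The directions $\pm e_5$ have positive slope unless they decrease $|\ell_0|$, which happens only for $e_5$ at $P_2$ and $-e_5$ at $P_5$.

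In each of these six cases, the slope is at most $-1/2$ up to the next point of the table and positive beyond it. So the unique greedy step from $P_j$ leads to $P_{j+1}$.

\emph{Continuity.}
Suppose that convex functions $\Psi_k$ converge locally uniformly to $\Psi$, that $\theta_k\to\theta$, and that $Q^k\to Q\in V$. Along each of the finitely many dictionary lines we obtain convex functions of one variable that converge locally uniformly to a coercive one. Their minimum values converge, and their minimizers are eventually bounded and accumulate only at minimizers of the limit. Hence, if the greedy step for $\Psi$ at $Q$ is unique and nonzero, the greedy steps for $\Psi_k$ at $Q^k$ eventually use the same axis, and they converge to that step.

\emph{Nearby starting points.}
Apply this first with $\Psi_k=\Psi$. If $\rho$ is small and $Q_0\in V\cap B_\rho$, then six greedy steps for $\Psi$ use the stated axes and satisfy $|Q_j-P_j|<1/4$. Moreover, each $\ell_i$ that is nonzero at $P_j$ has the same sign at $Q_j$. Only the $\ell_i$ that vanish at $P_j$ can therefore contribute a kink at $Q_j$. Reading them from the table, we find that the six steps are the successive assignments
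\begin{align*}
x_1&\leftarrow\min\{x_4+1,\ x_2+1-w\},\\
x_2&\leftarrow x_1,\\
w&\leftarrow\min\{x_2-x_4,\ 1-x_1+x_2\}=x_2-x_4,\\
x_3&\leftarrow\min\{x_2,\ x_4+w\}=x_2,\\
x_4&\leftarrow x_3,\\
w&\leftarrow\max\{x_2-x_4,\ x_3-x_4\}=0 .
\end{align*}
These steps are unique and nonzero, and they end with $y=0$ and $w=0$ exactly.

\emph{Nearby energies.}
Fix this $\rho$. If the lemma were false, there would be a counterexample with $R=k$ and $\varepsilon=1/k$ for every $k$. Pass to a subsequence along which $\theta$ and $Q_0$ converge. Six applications of the continuity statement then give a contradiction.
\end{proof}

We now build an energy that resembles $\Psi$ at all small scales. Set
\[
a:=1+\nu,\qquad b:=1+\frac\nu s,\qquad d:=s+\nu .
\]
Then $a>b>1$, $d=(p+1)a=sb$, and $b/\nu=\gamma$.

\begin{lemma}\label{energy}
Given $R,\varepsilon>0$, there are a constant $M$ and a function $\cE:\RR^n\to\RR$ satisfying {\rm(A)} and {\rm(B)}, with minimizer $0$, such that
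\[
\Psi_t(x,y,w):=t^{-d}\Bigl(\cE(t+t^ax,\,t^ay,\,t^bw)-\frac{t^s}{s}\Bigr)-M
\]
satisfies $|\Psi_t-\Psi|\le\varepsilon$ on $B_R$ for all sufficiently small $t>0$.
\end{lemma}

\begin{proof}
\emph{A homogeneous function.}
Let $U(y,w):=(|y|^2+|w|^{2s/(p+1)})^{(p+1)/2}$. Since $2s/(p+1)>2$, it is $C^2$ off the origin, and $U(t^ay,t^bw)=t^dU(y,w)$ for $t>0$. It is the composition of $|\cdot|^{p+1}$ with $(y,w)\mapsto(y,|w|^{s/(p+1)})$, and the chain rule shows that its Hessian is positive definite where $w\neq0$. Where $w=0$ and $y\ne0$, its Hessian is that of $|y|^{p+1}$, which is positive semidefinite with the $w$-axis as kernel. On that kernel the Hessian of $w^2U^{1-2/s}$ is positive. By compactness of $\{U=1\}$ and homogeneity,
\[
\Phi_0:=U+\kappa w^2U^{1-2/s}
\]
has positive definite Hessian off the origin when $\kappa>0$ is small. It has the same homogeneity as $U$, and it grows superlinearly.

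\emph{Inserting the model.}
Mollify $\Phi_*$ and add a small multiple of $(1+|y|^2+w^2)^{1/2}$. This gives a smooth Lipschitz function $\Phi_1$, with positive definite Hessian, such that $|\Phi_1-\Phi_*|\le\varepsilon/2$ for $|(y,w)|\le R$. Choose $M$ with $\Phi_1+M>\Phi_0+1$ on that ball. Take a smooth convex function $\mu$ with $\mu(t)=|t|$ for $|t|\ge1$, and put
\[
\Phi:=\tfrac12(\Phi_1+M+\Phi_0)+\tfrac12\,\mu(\Phi_1+M-\Phi_0).
\]
Then $\Phi=\Phi_1+M$ on the ball, and $\Phi=\Phi_0$ outside a compact set. Since $|\mu'|\le1$ and $\mu''\ge0$, the function $\Phi$ is $C^2$ with positive definite Hessian everywhere. Define
\[
G(x,y,w):=|x|^d\,\Phi(|x|^{-a}y,|x|^{-b}w)\quad(x\ne0),\qquad G(0,y,w):=\Phi_0(y,w).
\]
Near each nonzero point with $x=0$ we have $G=\Phi_0(y,w)$. Thus $G$ is $C^2$ off the origin, and
\begin{equation}\label{hom}
G(tx,t^ay,t^bw)=t^dG(x,y,w)\qquad(t>0).
\end{equation}
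Put $\cE_0:=|x|^s/s+G$ and $r:=|x|+|y|^{1/a}+|w|^{1/b}$.

\emph{H\"older continuity.}
Let $\zeta_1,\dots,\zeta_n$ be the scalar components of $(x,y,w)$, and let $a_i\in\{1,a,b\}$ be the weight of $\zeta_i$ in \eqref{hom}. Then $d-a_i\ge pa\ge pa_j$ and $|\zeta_j|\le r^{a_j}$. For $0<r\le1$, homogeneity gives
\[
|\partial_iG|\le Cr^{pa},\qquad |\partial_j\partial_iG|\le Cr^{d-a_i-a_j}\le Cr^{(p-1)a_j}\le C|\zeta_j|^{p-1}.
\]
By the first bound, $\cE_0$ is $C^1$ and $\cE_0'(0)=0$. Integrating the second in one coordinate at a time shows that $\cE_0'$ is $p$-H\"older near the origin.

\emph{Ellipticity.}
On the compact set $\{r=1\}$, the Hessian of $G$ in $(y,w)$ is positive definite, and the derivatives involving $x$ vanish when $|x|$ is small. So on this set the second derivative of $G$ in a direction $(\xi,\eta,\omega)$ is at least $c(|\eta|^2+\omega^2)-C|x|^{s-2}\xi^2$. By \eqref{hom}, at any nonzero point it is at least
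\[
c\bigl(r^{(p-1)a}|\eta|^2+r^{(s-2)b}\omega^2\bigr)-Cr^\nu|x|^{s-2}\xi^2 .
\]
Since $\nu>0$, the second derivative of $|x|^s/s$ absorbs the negative term when $r$ is small. Hence there is $\delta>0$ such that, on $B_{2\delta}\setminus\{0\}$, the second derivative of $\cE_0$ is at least
\[
c\bigl(|x|^{s-2}\xi^2+|\eta|^2+|w|^{s-2}\omega^2\bigr).
\]

\emph{The global function.}
Let $\chi$ be smooth, compactly supported, and equal to $1$ on $B_{2\delta}$. Put
\[
\cE(u):=\chi(u)\cE_0(u)+\Lambda\max\{|u|^2-\delta^2,0\}^{s+1}.
\]
This function is $C^2$ off the origin and equals $\cE_0$ on $B_\delta$, so it satisfies (A). For large $\Lambda$, its Hessian is at least $|u|^{s-2}I$ outside $B_{2\delta}$. Consequently, for small $c>0$, the $C^1$ function $\cE-c(|x|^s+|y|^s+|w|^s)$ has nonnegative Hessian off the origin, and so it is convex. Since $|x|^s+|y|^s+|w|^s$ satisfies (B) for $s\ge2$, so does $\cE$.

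Finally, on $B_R$ and for small $t$,
\[
\Psi_t(x,y,w)=\frac{(1+t^\nu x)^s-1}{st^\nu}+G(1+t^\nu x,y,w)-M .
\]
As $t\to0$, this converges uniformly to $x+\Phi_1(y,w)$, which is within $\varepsilon/2$ of $\Psi$.
\end{proof}

\begin{theorem}\label{lower}
Let $0<p\le1$, $s\ge2$ and $s>p+1$. Let $\cD$ be a finite union of lines through the origin that spans $\RR^n$. Assume that $n\ge9$, or that $n\ge5$ and $\cD$ consists of exactly $n$ lines. Then there is an energy satisfying {\rm(A)} and {\rm(B)} whose greedy expansion over $\cD$ is unique and satisfies
\[
\|z_{3k}\|\ge c\,k^{-\gamma}\qquad\text{for all }k\ge1 .
\]
Consequently, for this dictionary and $t>0$, the series $\sum_m\|z_m\|^t$ converges for all energies satisfying {\rm(A)} and {\rm(B)} if and only if $t>1/\gamma$. In particular, absolute convergence holds for all of them if and only if $(s-1)^2<p(2s-1)$.
\end{theorem}

\begin{proof}
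Take $\rho,R,\varepsilon$ from Lemma~\ref{cycle} and $\cE$ from Lemma~\ref{energy}. Choose $t_0\in(0,1)$ so that the estimate of Lemma~\ref{energy} holds for $0<t\le t_0$ and $1-5t_0^\nu\ge2^{-1/a}$. We start the iteration at $(x,y,w)=(t_0,0,0)$. A translation of $\cE$ moves this point to $0$ without changing the steps.

We claim that, for every $k\ge0$,
\[
u_{6k}=(t_k,\,t_k^ay_k,\,t_k^bw_k)\in V,\qquad 0<t_k\le t_0,\qquad |(y_k,w_k)|\le\rho .
\]
This holds for $k=0$. Assume it for $k$. The map $(x,y,w)\mapsto(t_k+t_k^ax,t_k^ay,t_k^bw)$ identifies greedy steps for $\Psi_{t_k}$ over $\cD_\theta$, where $\theta=t_k^{a-b}$, with greedy steps for $\cE$ over $\cD$. Apply Lemma~\ref{cycle} with $Q_0=(0,y_k,w_k)$. It determines the lines used by the next six steps, and strict convexity then determines the steps. In particular $u_{6k+6}\in V$. Since $x(P_6)=-4$,
\begin{equation}\label{scale}
1-5t_k^\nu\le t_{k+1}/t_k\le1-3t_k^\nu .
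\end{equation}
It follows that $|(y_{k+1},w_{k+1})|\le(t_k/t_{k+1})^a\rho/2\le\rho$, which proves the claim.

By \eqref{scale}, $t_{k+1}^{-\nu}-t_k^{-\nu}$ lies between two positive constants, so $t_k\asymp(k+1)^{-1/\nu}$. The third and sixth steps in Lemma~\ref{cycle} each change $w$ by at least $1/2$. Therefore
\[
\min\{|z_{6k+3}|,|z_{6k+6}|\}\ge\tfrac12t_k^b\ge c(k+1)^{-\gamma}.
\]
The remaining assertions follow from this bound and Theorem~\ref{upper}.
\end{proof}

\begin{remark}
In this example the steps along $e_1,\dots,e_4$ have size $O(t_k^a)=O(k^{-1-1/\nu})$, so they are absolutely summable. If $\gamma\le1$, Riemann's rearrangement theorem shows that the terms of the expansion can be reordered to sum to any prescribed point of the line $u^*+\RR e_5$.
\end{remark}

\section{Examples: Functionals}

\subsection{The $q$-Laplace energy}

Let $1<q<\infty$, let $\Omega$ be a bounded open subset of a Euclidean space, and let $\X=W_0^{1,q}(\Omega)$ with $\|u\|=\|\nabla u\|_{L^q}$. For a load $f\in\X^*$, put
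\[
\cE(u)=\frac1q\|u\|^q-\ip fu .
\]
By the classical monotonicity and continuity inequalities for the $q$-Laplacian \cite{GM}, (A) and (B$-$) hold with $(p,s)=(1,q)$ if $q\ge2$, and with $(p,s)=(q-1,2)$ if $q\le2$. Thus
\[
\gamma=\frac1q+\frac1{q-2}\quad(q>2),\qquad \gamma=\frac12+\frac{q-1}{2-q}\quad(q<2).
\]
For open sets $\Omega_1,\Omega_2$ with union $\Omega$, we call $W_0^{1,q}(\Omega_1)\cup W_0^{1,q}(\Omega_2)$ the \emph{Schwarz dictionary}. For it, \eqref{greedy} is the Schwarz alternating method.

\begin{theorem}\label{laplace}
Consider the $q$-Laplace energy.
\begin{enumerate}
\item[(i)] If $4/3<q<2+\sqrt2$, every greedy expansion converges absolutely, for every $\Omega$, every $f\in\X^*$ and every norming radial dictionary.
\item[(ii)] Let $q>2$, $\Omega=(0,3)$, $\Omega_1=(0,2)$ and $\Omega_2=(1,3)$. The Schwarz dictionary is norming, and for some continuous load, $\|z_m\|\ge c(m\log m)^{-\gamma}$ for all $m\ge2$.
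\item[(iii)] Let $q<2$ and $\Omega=\bigcup_{k\ge1}(2^{-k},2^{1-k})$. Let $\Omega_1$ and $\Omega_2$ consist of the left and the right two thirds of these intervals, respectively. The Schwarz dictionary is norming, and for some $f\in\X^*$, $\|z_m\|\ge c\,m^{-\gamma}/\log m$ for all $m\ge2$.
\end{enumerate}
In particular, the conclusion of {\rm(i)} fails for every $q\le4/3$ and every $q\ge2+\sqrt2$.
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{upper}(ii). The last assertion follows from (ii) and (iii), since $\gamma\le1$ for those $q$.

\emph{A scalar recursion.}
We begin with the intervals of (ii). A cutoff function splits each $u\in\X$ boundedly between the two subspaces, so the dictionary is norming. Put $\beta:=1/(q-1)$ and $\psi(t):=|t|^\beta\sgn t$. We use the elementary estimate
\begin{equation}\label{psi}
\psi(\xi)-\psi(\xi-t)\asymp t(|\xi|+t)^{\beta-1}\qquad(\xi\in\RR,\ t>0).
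\end{equation}
Let $F$ be bounded, with $F(3-x)=-F(x)$ and $\delta_0:=\int_0^1\psi(F)>0$, and set $\ip fu:=\int_0^3Fu'$. Then $(u^*)'=\psi(F)$ and $u^*(1)=u^*(2)=\delta_0$. For $t\ge0$, define
\begin{gather*}
A(t):=\int_0^1\bigl(\psi(F)-\psi(F-t)\bigr),\qquad B(t):=\int_1^2\bigl(\psi(F)-\psi(F-t)\bigr),\\
Z(t):=\|\psi(F)-\psi(F-t)\|_{L^q(1,2)} .
\end{gather*}
The functions $A$ and $B$ are increasing homeomorphisms of $[0,\infty)$.

Suppose that $(u^*-u)(2)=\delta>0$. The minimizer $\tilde u$ of $\cE$ on $u+W_0^{1,q}(0,2)$ satisfies $\tilde u'=\psi(F-t)$ on $(0,2)$, where $A(t)+B(t)=\delta$. Hence $(u^*-\tilde u)(1)=A(t)$. By symmetry, the same holds for the other subspace, with the points $1$ and $2$ exchanged and with $\tilde u'=\psi(F+t)$ on $(1,3)$.

A repeated step in the same subspace gains nothing, so the greedy steps alternate. Whichever subspace is used first, we obtain numbers $t_m>0$ with
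\begin{equation}\label{recursion}
\delta_m=A(t_m),\quad \delta_{m-1}-\delta_m=B(t_m)\quad(m\ge1),\qquad \|z_m\|\ge Z(t_m)\quad(m\ge2).
\end{equation}
The inequality holds because $(u_m-u^*)'$ and $(u_{m-1}-u^*)'$ have opposite signs on $(1,2)$. Both $\delta_m$ and $t_m$ decrease to $0$.

\emph{Proof of (ii).}
Here $\beta<1$. Let
\[
F(x):=|\sin2\pi x|^{1/(1-\beta)}\sgn(\sin2\pi x)\quad\text{on }[0,\tfrac12]\cup[1,2]\cup[\tfrac52,3],
\]
and $F:=0$ elsewhere. Then $F$ is $C^1$, so $f=-F'$ is continuous. By \eqref{psi}, as $t\to0$,
\[
B(t)\asymp t\int_0^1\frac{dx}{x+t^{1-\beta}}\asymp t\log\frac1t,\qquad A(t)=\tfrac12t^\beta+O\Bigl(t\log\frac1t\Bigr).
\]
The subset of $(1,2)$ where $|F|\le t$ has measure of order $t^{1-\beta}$, so $Z(t)\ge c\,t^{\beta+(1-\beta)/q}$. For large $m$, \eqref{recursion} now gives
\[
\delta_{m-1}-\delta_m\le C\delta_m^{q-1}\log(1/\delta_m),\qquad \|z_m\|\ge c\,\delta_m^{1+(q-2)/q}.
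\]
By the first inequality and the mean value theorem, $\delta_m^{2-q}/\log(1/\delta_m)$ has bounded increments, so it is $O(m)$. This gives first $\log(1/\delta_m)=O(\log m)$, and then $\delta_m\ge c(m\log m)^{-1/(q-2)}$. The second inequality yields (ii) for large $m$. Since every $Z(t_m)$ is positive, it holds for all $m\ge2$ after decreasing $c$.

\emph{Proof of (iii).}
Here $\beta>1$ and $\nu=\beta-1$, and the conjugate exponent of $q$ is $q'=1+\beta=q\beta$. For $N\ge1$, define $F_N$ on $(0,3/2)$ to be $1$ on $(0,1)$, $\sqrt N$ on a subinterval of $(1,3/2)$ of length $\frac12N^{-q'/2}$, and $0$ elsewhere. Extend it by $F_N(3-x)=-F_N(x)$. Then $\int_0^3|F_N|^{q'}=3$, and $\delta_0=A(1)=1$, so $t_m<1$.

For $0\le t\le1$ we have $A(t)=1-(1-t)^\beta$. Using \eqref{psi}, we obtain, with constants independent of $N$,
\[
t\le A(t)\le\beta t,\qquad B(t)\le t^\beta+Ct/N,\qquad Z(t)\ge c\,tN^{-1/2}.
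\]
Hence $\delta_{m-1}\le\delta_m(1+\delta_m^\nu+C/N)$. Since $\delta_m\le\delta_{m-1}\le1$, this implies
\[
\delta_m^{-\nu}\le(1+C/N)\,\delta_{m-1}^{-\nu}+C .
\]
Thus $\delta_m^{-\nu}\le Cm$ for $1\le m\le N$, and
\begin{equation}\label{onecopy}
\|z_m\|\ge c\,N^{-1/2}m^{-1/\nu}\qquad(2\le m\le N).
\end{equation}

Now let $\Omega$ be as in (iii). Rescaling identifies $\X$ isometrically with the $\ell^q$-sum of copies of $W_0^{1,q}(0,3)$, and the two subspaces with the corresponding sums. In particular, the dictionary is norming. On the $k$-th copy, use the load given by $k^{1-q}F_{2^k}$. This defines an element of $\X^*$, because $\sum_kk^{(1-q)q'}=\sum_kk^{-q}<\infty$. The alternating iteration acts separately on each copy, and the factor $k^{1-q}$ multiplies the iterates there by $1/k$. Given $m\ge2$, apply \eqref{onecopy} to the copy with $k=\lceil\log_2m\rceil$. This gives $\|z_m\|\ge c\,m^{-1/2-1/\nu}/\log m$, as claimed.
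\end{proof}

\subsection{A polynomial energy}

Our last example shows that analyticity of the energy does not restore absolute convergence. For $u=(x,y,w)\in\RR^3$, with the Euclidean norm, let
\[
P(u):=x^4+y^2+|u|^6-x^3yw,\qquad \cD:=\{x+y=0\}\cup\{x-y=0\}.
\]

\begin{proposition}\label{poly}
The polynomial $P$ satisfies {\rm(A)} and {\rm(B)} with $(p,s)=(1,6)$. If $\bar u\notin\cD$ is sufficiently close to $0$, every greedy expansion for $\cE=P(\bar u+\cdot)$ over $\cD$ satisfies $|z_m|\sim1/(12m)$.
\end{proposition}

\begin{proof}
In a direction $h=(\xi,\eta,\omega)$, the second derivative of the first three terms of $P$ is at least $12x^2\xi^2+2\eta^2+6|u|^4|h|^2$. That of $x^3yw$ is
\[
6x\xi\,(yw\xi+xw\eta+xy\omega)+2x^3\eta\omega\ \le\ 3x^2\xi^2+\tfrac94|u|^4|h|^2+x^2\eta^2+x^4\omega^2 .
\]
Since $x^2\le(1+|u|^4)/2$, we obtain $P''(u)\ge2|u|^4I$. So $P-c|u|^6$ is convex for small $c>0$, which gives (B). Property (A) is clear, and the minimizer is $0$.

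We run the iteration for $P$ from $\bar u$. The iterates stay near $0$, and they converge to $0$ by \eqref{basic} and \eqref{descent}. After a step in the plane $\{x+\sigma y=0\}$, $\sigma=\pm1$, the optimality conditions are
\[
4x^3+6x|u|^4-3x^2yw=\sigma\bigl(2y+6y|u|^4-x^3w\bigr),\qquad 6w|u|^4=x^3y .
\]
For small $u\ne0$, the first gives $|y|\le C|x||u|^2$, and the second then gives $|w|\le Cx^2$. Hence $x\neq0$ and $|u|=|x|(1+O(x^2))$. Substituting back, we get
\[
y=2\sigma x^3\bigl(1+O(x^2)\bigr),\qquad w=\tfrac13\sigma x^2\bigl(1+O(x^2)\bigr).
\]
Such a point is not in $\cD$, so the next iterate is again nonzero. Thus the iteration never terminates, and the signs $\sigma_m$ alternate.

Write $u_m=(x_m,y_m,w_m)$. Step $m+1$ preserves $x+\sigma_{m+1}y$, so
\[
x_{m+1}+(2+o(1))x_{m+1}^3=x_m-(2+o(1))x_m^3 .
\]
It follows that $x_m^{-2}\sim8m$ and $w_m\sim\sigma_m/(24m)$. The increments of $x_m$ and $y_m$ are $O(m^{-3/2})$, and therefore $|z_m|\sim|w_m-w_{m-1}|\sim1/(12m)$.
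\end{proof}

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods}, Math. Program., 137 (2013), pp.~91--129.

\bibitem{BBF} M. Berasategui, P. M. Bern\'a, and A. Falc\'o, \emph{Dictionary-restricted first-order descent methods: bounds and convergence rates}, arXiv:2603.12209, 2026.

\bibitem{BP} J. Bolte and E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, arXiv:2001.07999, 2020.

\bibitem{BE} W. Bonnice and M. Edelstein, \emph{Flats associated with finite sets in $P^d$}, Nieuw Arch. Wisk., 15 (1967), pp.~11--14.

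\bibitem{BK} P. A. Borodin and E. Kopeck\'a, \emph{Alternating projections, remotest projections, and greedy approximation}, arXiv:1911.06176, 2019.

\bibitem{FN} A. Falc\'o and A. Nouy, \emph{Proper generalized decomposition for nonlinear convex problems in tensor Banach spaces}, Numer. Math., 121 (2012), pp.~503--530.

\bibitem{GM} R. Glowinski and A. Marrocco, \emph{Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires}, RAIRO Anal. Num\'er., 9 (1975), pp.~41--76.

\bibitem{Han} S. Hansen, \emph{A generalization of a theorem of Sylvester on the lines determined by a finite point set}, Math. Scand., 16 (1965), pp.~175--180.

\bibitem{Li} J. Li, \emph{Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions}, arXiv:2610.11298, 2026.

\bibitem{Park} J. Park, \emph{Additive Schwarz methods for convex optimization as gradient methods}, SIAM J. Numer. Anal., 58 (2020), pp.~1495--1530; arXiv:1912.03617.

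\bibitem{Pow} M. J. D. Powell, \emph{On search directions for minimization algorithms}, Math. Program., 4 (1973), pp.~193--201.

\bibitem{Tem} V. N. Temlyakov, \emph{Dictionary descent in optimization}, arXiv:1511.01304, 2015.

\end{thebibliography}

\end{document}
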